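\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Prospect theory investors in markets with small price impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an agent with cumulative prospect theory preferences of power type whose trading costs are proportional to $\lambda|\phi|^\alpha$, where $\phi$ is the trading rate and $\alpha>1$, and we study her value as $\lambda\to0$. Suppose first that one of the parameter inequalities required for frictionless well-posedness is strictly reversed, as it is for the estimates of Tversky and Kahneman. We then find the exact exponent at which the value grows, in a class of possibly incomplete It\^o markets with one risky asset. Next we take parameters strictly inside the well-posed range, regular distortions and a constant benchmark above the initial capital. In the Black--Scholes market we find the exact exponent of convergence to the frictionless value. It is the least of three numbers, which come from rebalancing, from the jump between losses and gains, and from the overweighting of unlikely gains.
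\end{abstract}

Keywords: Cumulative prospect theory, probability distortion, illiquidity, price impact, asymptotics.

\section{Introduction}

Frictionless portfolio theory is meant to approximate markets where trading is cheap, so one wants to know how good the approximation is. Suppose that trading at rate $\phi$ costs a multiple of $\lambda|\phi|^\alpha$ per unit of time. For $1<\alpha\le2$ and the smooth concave utilities of \cite{mms,gw,chm,bce}, the loss of value has order $\lambda^{2/(\alpha+2)}$. Preferences affect the constant but not the exponent.

The frictionless picture is quite different under cumulative prospect theory (CPT), see \cite{tk}. Let gains and losses be valued by $x^a$ and $\kappa x^b$, and let their small probabilities $p$ be distorted to about $p^\gamma$ and $p^\delta$. In the Black--Scholes market the value is infinite if $a>b$, $a>\gamma$ or $\delta>b$, see \cite{rr}. The estimates of \cite{tk} fall in this range. When the value is finite, the optimal payoff typically jumps from a fixed loss to a gain, see \cite{jz}, and the gain may have a heavy tail.

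Chau and R\'asonyi \cite{cr} placed CPT investors in the illiquid market of \cite{gr}. There a single random variable, the market bound, dominates all terminal positions. Their subject, continued in \cite{cr2} for conic models, is the existence of optimal strategies at a fixed level of friction. The purpose of the present paper is to connect their model with the frictionless theory by letting $\lambda\to0$. We obtain two results.

Theorem \ref{growth} treats the range where $a>b$, $a>\gamma$ or $\delta>b$. It holds for a bounded benchmark in any one-asset It\^o market satisfying certain moment conditions. With $\bar\gamma=\min\{a,\gamma\}$ and $\bar\delta=\max\{b,\delta\}$, the value is
$$
\lambda^{-\frac{1}{\alpha-1}\cdot\frac{a\bar\delta-b\bar\gamma}{\bar\delta-\bar\gamma}+o(1)}\quad\mbox{if }a<b,
$$
and it is asymptotic to a positive multiple of $\lambda^{-a/(\alpha-1)}$ if $a\ge b$.

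Theorem \ref{main} treats $a<\gamma$, $\delta<b$, together with $a<b$, or with $a=b$ and enough loss aversion. The market is that of Black and Scholes, the distortions are regular and the benchmark is a constant above the initial capital. The loss of value then has exponent
$$
\min\left\{\frac{2}{\alpha+2},\ \frac{2}{3\alpha-1},\ \frac{\gamma-a}{(1-\gamma)(\alpha-1)}\right\}.
$$
If the third number exceeds the minimum of the other two, we determine the loss up to constant factors. The third number can be arbitrarily small, so the frictionless problem may be well-posed and still be a poor approximation. We do not compute leading constants, and we do not treat the parameters that lie in neither range.

Neither dynamic programming nor convex duality applies to the CPT functional, and we work with laws instead. The two main estimates involve no preferences. One bounds from below the cost of any law with a gap. The other produces a prescribed bounded law while almost respecting its lower endpoint. This matters because a CPT investor overweights rare additional losses.

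Several ingredients are borrowed. The reduction to monotone payoffs goes back to \cite{dybvig}, the separation of gains from losses to \cite{jz}, and the use of convex minorants follows \cite{xu}. Our construction pulls the position towards a target, as in \cite{gw,chm}. It runs the hedge on the clock of realized variance, an idea we know from \cite{bick}. Discontinuous payoffs are known to change the rates in discrete hedging \cite{gt} and to spoil small-cost expansions \cite{pst,pr}. In those papers the payoff is given, whereas our investor cares only about its law. Non-concave expected utility under transaction costs is studied in \cite{qy,gk}, at fixed costs and without distortions. We know of no published small-impact rates for CPT preferences.

Section \ref{model} describes the model and Section \ref{ill} proves Theorem \ref{growth}. The two estimates are in Section \ref{two}, and Section \ref{well} derives Theorem \ref{main} from them. Section \ref{aux} contains the frictionless problem and a comparison lemma.

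\section{The market and the investor}\label{model}

Let $(\Omega,\cF,(\cF_t)_{t\in[0,1]},P)$ satisfy the usual conditions. There is a riskless asset of price $1$ and a risky asset of price $S$, with $S_0$ constant. The process $H$ below measures illiquidity.

\begin{assumption}\label{market}
There are a probability $Q\sim P$, an $(\cF_t)$-Brownian motion $B$ under $Q$ and positive progressively measurable processes $\Sigma,H$ such that $dS_t=\Sigma_t\,dB_t$. The variables $dP/dQ$, $dQ/dP$ and $\sup_t(\Sigma_t+\Sigma_t^{-1}+H_t+H_t^{-1})$ have moments of all orders under $Q$.
\end{assumption}

The filtration may be larger than that of $S$. In particular it may contain the independent randomization used in \cite{cr}.

Fix $\alpha>1$. A \emph{strategy} is a progressively measurable $\phi$ with $\int_0^1|\phi_t|^\alpha dt<\infty$ and $\int_0^1\phi_t\,dt=0$. For $\lambda>0$ its position, gains and costs are
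$$
q_t=\int_0^t\phi_u\,du,\qquad J_t=\int_0^tq_u\,dS_u,\qquad K_t=\lambda\int_0^tH_u|\phi_u|^\alpha du .
$$
The initial capital is $0$, and the terminal cash position is
$$
X=X_\lambda(\phi):=-\int_0^1\phi_tS_t\,dt-K_1=J_1-K_1 .
$$
Put $L:=\lambda^{-1/(\alpha-1)}$. Since $J_t=\int_0^t\phi_u(S_t-S_u)du$, Young's inequality gives a version of the market bound of \cite{gr}:
\begin{equation}\label{mb}
|J_t|\le K_t/2+LR,\qquad X\le LR-K_1/2 .
\end{equation}
Here $R$ is a constant multiple of $\sup_t|S_t|^{\alpha/(\alpha-1)}\sup_tH_t^{-1/(\alpha-1)}$. It has all moments and depends on neither $\phi$ nor $\lambda$. If $X\in L^1(Q)$, then \eqref{mb} shows that $K_1\in L^1(Q)$ and that $J$ is a $Q$-martingale.

We write $f\asymp g$ if $f/g$ lies between two positive constants.

\begin{assumption}\label{pref}
Let $a,b,\gamma,\delta\in(0,1]$ and $\kappa>0$. We have $u_+(x)=x^a$ and $u_-(x)=\kappa x^b$. The distortions $w_\pm$ are increasing homeomorphisms of $[0,1]$ with $w_+(p)\asymp p^\gamma$ and $w_-(p)\asymp p^\delta$. The benchmark $W$ is a bounded random variable.
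\end{assumption}

For $Y\ge0$ let $V_\pm(Y):=\int_0^\infty w_\pm(P(u_\pm(Y)>y))\,dy$. For real-valued $Y$ with $V_-(Y^-)<\infty$ let $V(Y):=V_+(Y^+)-V_-(Y^-)$. The value of the investment problem is
$$
\cV_\lambda:=\sup\big\{V(X_\lambda(\phi)-W):\ V_-([X_\lambda(\phi)-W]^-)<\infty\big\}.
$$
It is finite by \eqref{mb}. We never need the supremum to be attained.

Throughout, $\lambda$ is small, and $c,C$ are positive constants which do not depend on $\lambda$ and may change from line to line. By H\"older's inequality, for each $\eta\in(0,1)$ and all events $A$,
\begin{equation}\label{holder}
P(A)\le C_\eta Q(A)^{1-\eta},\qquad Q(A)\le C_\eta P(A)^{1-\eta}.
\end{equation}
An event depending on $\lambda$ is \emph{negligible} if its probability is $O(\lambda^N)$ for every $N$. This means the same under $P$ and $Q$.

\section{Growth of the value}\label{ill}

Recall that $\bar\gamma=\min\{a,\gamma\}$ and $\bar\delta=\max\{b,\delta\}$.

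\begin{theorem}\label{growth}
Let Assumptions \ref{market} and \ref{pref} hold, and suppose that $a>b$, $a>\gamma$ or $\delta>b$. Let $\lambda\to0$.
\begin{enumerate}
\item[(i)] If $a<b$ then $\cV_\lambda=L^{(a\bar\delta-b\bar\gamma)/(\bar\delta-\bar\gamma)+o(1)}$.
\item[(ii)] If $a\ge b$ then $\cV_\lambda/L^a$ has a finite, positive limit.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that gains much larger than $L$ are out of reach and that losses much larger than $L$ finance nothing. We then show that below the level $L$ the investor can bet on almost fair coins.

If $a\le b$, the hypothesis gives $\bar\delta-\bar\gamma>b-a$. In this case put
$$
t_*:=(b-a)/(\bar\delta-\bar\gamma)\in[0,1).
$$
The exponent in (i) equals $a-\bar\gamma t_*$.

\emph{Step 1: the upper bound in (i).} Fix a small $\eta>0$ and set $\Lambda:=L^{1+\eta}$. Given $\phi$, let $\vartheta:=\inf\{t:K_t\ge\Lambda\}\wedge1$. By \eqref{mb}, $E_QJ_\vartheta=0$. Off the negligible event $\{R>L^\eta/4\}$ we have $|J_\vartheta|\le\Lambda$, and either $X\le-\Lambda/4$ (if $K_1\ge\Lambda$) or $X\le J_\vartheta$. In both cases $X^+\le J_\vartheta^+$ and $J_\vartheta^-\le4(X^-\wedge\Lambda)$. The exceptional event contributes $O(1)$ to the expectations, uniformly in $\phi$. So $Y:=X-W$ satisfies
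$$
E_QY^+\le Cx,\qquad\mbox{where }x:=1+E_Q(Y^-\wedge\Lambda).
$$
Markov's inequality and \eqref{holder} give $w_+(P(Y>y))\le C(x/y)^{\bar\gamma(1-\eta)}$. The levels $y>\Lambda$ contribute $O(1)$ to $V_+(Y^+)$, by \eqref{mb}. Hence
\begin{equation}\label{gains}
V_+(Y^+)\le C\Lambda^a(x/\Lambda)^{\bar\gamma(1-\eta)}.
\end{equation}
Also $V_-(Y^-)\ge\kappa y^bw_-(P(Y^->y))$, so $Q(Y^->y)\le C(V_-(Y^-)/y^b)^{(1-\eta)/\bar\delta}$. Integrating over $y\in(0,\Lambda)$,
$$
x-1\le C\Lambda\big(V_-(Y^-)/\Lambda^b\big)^{(1-\eta)/\bar\delta}.
$$
If $V(Y)>0$ and $x\ge2$, the last two displays yield $x/\Lambda\le C\Lambda^{-t_*+O(\eta)}$. This is trivially true if $x<2$. Now \eqref{gains} gives $\cV_\lambda\le CL^{a-\bar\gamma t_*+O(\eta)}$.

\emph{Step 2: coins.} Put $h:=\lambda^{\eta/(8\alpha)}$. Consider $2n$ consecutive time slots of length $3h$, where $n=O(\log L)$. In each slot wait for a time $h^3$. Then watch $S$ until it has moved by $h$ or $-h$, but for a time $h$ at most. Call the outcome a win, a loss or void, accordingly.

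Since $S$ is a $Q$-martingale, a win and a loss each have conditional $Q$-probability at most $1/2$. Off a negligible event, $\langle S\rangle$ grows by at least $h^{3/2}$ in time $h$. By the Dambis--Dubins--Schwarz theorem void outcomes are therefore negligible. It follows that each pattern of wins and losses has $Q$-probability $4^{-n}(1+o(1))$, uniformly.

To \emph{bet} $y\le L^{1-\eta}$ in a slot, buy $y/h$ shares at constant speed during the wait. Sell them at the same speed when the watch ends. This costs at most
$$
2\lambda(yh^{-4})^\alpha\sup_tH_t\le2y\lambda^{\eta/2}\sup_tH_t .
$$
By Kolmogorov's criterion, off a negligible event $S$ oscillates by at most $h^{5/4}$ on intervals of length $h^3$. So, off a negligible event, all bets return $\pm y(1+o(1))$, uniformly. The total return is bounded by a power of $L$ times a variable with all moments. Negligible events thus contribute $O(1)$ to $V_-$, and we ignore them.

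\emph{Step 3: the lower bound.} Let $a\le b$ and $t\in(t_*,1)$, and let $\eta$ be small. Put $x:=L^{1-t}$ and $n:=\lfloor(t-\eta)\log L/\log(2+\eta)\rfloor$. There are two stages of $n$ slots each.

The first stage is played only if $\delta>b$. Bet $x(2+\eta)^i$, $i=0,1,\dots$, until the first win, which leaves a net gain of at least $x/2$. If all $n$ bets lose, stop for good. This has probability $L^{-t+O(\eta)}$ and the loss is at most $CL$.

The second stage is played only if $a>\gamma$. Bet $(x/8)(2-\eta)^i$, $i=0,1,\dots$, until the first loss. This stage never loses more than $x/4$. With probability $L^{-t+O(\eta)}$ all $n$ bets win, and it then gains $L^{1+O(\eta)}$.

At least one stage is played. In each of the three cases,
$$
V_+([X-W]^+)\ge cL^{a-\bar\gamma t-O(\eta)},\qquad V_-([X-W]^-)\le CL^{b-\bar\delta t+O(\eta)}+C .
$$
Since $t_*<t<1$, we have $a-\bar\gamma t>\max\{0,b-\bar\delta t\}$. Letting $\eta\downarrow0$ and $t\downarrow t_*$, we get $\cV_\lambda\ge L^{a-\bar\gamma t_*-o(1)}$. This proves (i).

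\emph{Step 4: scaling.} We have $X_\lambda(L\phi)=LX_1(\phi)$. The functions $u_\pm$ are subadditive and $W$ is bounded, so
$$
L^{-a}\cV_\lambda=\sup_\phi\big\{V_+(X_1(\phi)^+)-L^{b-a}V_-(X_1(\phi)^-)\big\}+O(L^{-a}).
$$
For $a\ge b$ the supremum is nondecreasing in $L$ and at most $V_+(R)$, so it converges. If $a=b$, it is constant, and positive because $\cV_\lambda\to\infty$ by Step 3. If $a>b$, the limit is positive because a single bet, rescaled, gains with positive probability.
\end{proof}

\begin{remark}
The estimates of \cite{tk} are $a=b=0.88$, $\gamma=0.61$, $\delta=0.69$. The value then grows like $\lambda^{-0.88/(\alpha-1)}$, however large the loss aversion $\kappa$ is. Without distortions and with $a<b<1$, the exponent of $L$ is $a(1-b)/(1-a)$. No risk premium is needed for either conclusion.
\end{remark}

\section{Two estimates in the Black--Scholes market}\label{two}

From now on we work in the following special case of Assumption \ref{market}.

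\begin{assumption}\label{bs}
There are constants $S_0,\sigma,\theta>0$ such that $S_t=S_0e^{\sigma B_t-\sigma^2t/2}$ and $dP/dQ=e^{\theta B_1-\theta^2/2}$. Furthermore, $H_t=H(S_t)$ for a continuous function $H>0$ with $|\log H(x)|\le C(1+|\log x|)$.
\end{assumption}

We denote the standard normal distribution function by $\Phi$. For a function $f$ we abbreviate $E_Qf(B_1)$ and $V(f(B_1))$ to $E_Qf$ and $V(f)$. The \emph{rearrangement} of a random variable $Y$ is the nondecreasing, right-continuous $f$ for which $f(B_1)$ and $Y$ have the same law under $P$. Define
\begin{equation}\label{rate}
\nu:=\min\Big\{\frac2{\alpha+2},\frac2{3\alpha-1}\Big\},\qquad
r=r(\lambda):=\begin{cases}\lambda^\nu,&\alpha\ne3/2,\\ \lambda^{\nu}\log(1/\lambda),&\alpha=3/2.\end{cases}
\end{equation}
For a time to maturity $s\in(0,1]$ put
$$
\eps(s):=\min\big\{1,(\lambda s^{(1-3\alpha)/2})^{1/(\alpha+2)}\big\},\qquad\tau:=\lambda^{2/(3\alpha-1)}.
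$$
Then $\eps(s)=1$ exactly for $s\le\tau$, and
\begin{equation}\label{reps}
\int_0^1\eps(s)^2ds\asymp r,\qquad r\ge\tau\ge\lambda^{1/\alpha}.
\end{equation}
One may think of $\eps(s)$ as the relative precision with which it pays to follow the frictionless position near a jump of the payoff.

\begin{proposition}\label{lower}
Under Assumption \ref{bs}, for each $A\ge1$ there are $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, let $X=X_\lambda(\phi)\in L^1(Q)$, and let $f$ be its rearrangement. Suppose that, for some $\fd>0$ and $|k|\le A$,
$$
E_Q|f|\le A,\qquad E_Qf\ge-\fd,\qquad f(k+\sqrt\fd)-f(k-\sqrt\fd)\ge1/A .
$$
Then $\fd\ge c\,r(\lambda)$.
\end{proposition}

\begin{proof}
We may assume $\fd\le r$. We show that $\fd$ controls both the trading costs and a tracking error, and then that these cannot both be small on any dyadic time scale.

\emph{Step 1: the tracking error.} Let $Y:=J-K$ and $\pi:=\sigma Sq$, so that $dY=\pi\,dB-dK$. By monotonicity, $|f(z)|\le A/\Phi(-|z|)$. Hence
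$$
F(t,z):=E_Qf(z+B_{1-t})+\fd z,\qquad t\in[1/2,1],
$$
is well defined. For $t<1$ it is smooth, $F_t=-F_{zz}/2$, $F_z>0$, and $F(t,\cdot)$ is onto. Define $Z_t$ by $F(t,Z_t)=Y_t$, and put
$$
D^x(t,z,y):=\theta\int_0^xe^{-\theta w}\big(y-F(t,z+w)\big)dw,\qquad D:=\sup_{x\in\mathbb R}D^x\ge0 .
$$
Write $D_t:=D(t,B_t,Y_t)$. For $t<1$ the supremum is attained at $x=Z_t-B_t$.

Splitting the integral at $w=-z$ shows that $D(1,z,y)=y+e^{\theta z}\Lambda(y)+\Xi(z)$ for some function $\Lambda$, where $\Xi(z)=\theta\int_0^ze^{\theta(z-w)}F(1,w)dw$. Fubini's theorem gives $E_Q|\Xi|\le CE_Q|F(1,\cdot)|<\infty$. Since $f$ is nondecreasing, $D(1,z,f(z))\le\theta\fd z^2e^{\theta|z|}$. The $Q$-mean of $e^{\theta B_1}\Lambda(X)$ depends only on the $P$-law of $X$. Therefore
\begin{equation}\label{terminal}
E_Q[D_1+K_1]=E_QD(1,B_1,f(B_1))-E_Qf\le C\fd .
\end{equation}

Let $T$ be a stopping time in $[1/2,1)$ and $x=Z_T-B_T$. The conditional mean of $D^x(1,B_1,Y_1)$ given $\cF_T$ is finite and equals $D_T-(1-e^{-\theta x})E_Q[K_1-K_T|\cF_T]$. Thus
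$$
D_T+K_T\le E_Q[D_1+K_1|\cF_T].
$$
Each $D^x$ solves the backward heat equation in $(t,z)$ and is affine in $y$, with slope $1-e^{-\theta x}$. At the maximizing $x$, the first derivatives of $D$ and $D^x$ agree. Their Hessians in $(z,y)$ differ by $\theta e^{-\theta x}F_z^{-1}(-F_z,1)\otimes(-F_z,1)$, with $F_z$ taken at $(t,z+x)$. By It\^o's formula, the finite variation part of $D_t+K_t$ has differential $\frac\theta2 I_t\,dt+e^{-\theta(Z_t-B_t)}dK_t$, where
$$
I_t:=e^{-\theta(Z_t-B_t)}\frac{(\pi_t-F_z(t,Z_t))^2}{F_z(t,Z_t)} .
$$
Set $\Pi(t,t'):=K_{t'}-K_t+\int_t^{t'}I_u\,du$. Localization and \eqref{terminal} give
\begin{equation}\label{budget}
\sup_{1/2\le t<1}E_QD_t+E_Q\Pi(1/2,1)\le C\fd .
\end{equation}

\emph{Step 2: a region of high curvature.} Let $Nr\le s\le s_0$, where $N$ is a large constant and $s_0$ a small one. For $|z|\le A+2$ and $s/2\le1-t\le s$, differentiation of the heat kernel gives $|\partial_z^iF|\le Cs^{-i/2}$ for $0\le i\le4$. The hypothesis on $f$ gives $F_z(1-s,k)\ge2c_0/\sqrt s$ for some $c_0>0$.

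As $F$ is bounded, $F_z(1-s,\cdot)$ falls to $c_0/\sqrt s$ within a distance $C\sqrt s$ to the right of $k$. Before it first does so, there is a point $z_s$ where $F_{zz}\le-c/s$. By the derivative bounds there is $c_1\in(0,1/4]$ such that
\begin{equation}\label{box}
F_z\asymp s^{-1/2},\qquad-F_{zz}\asymp s^{-1}
\end{equation}
on the box $1-s\le t\le1-s+2c_1s$, $|z-z_s|\le3c_1\sqrt s$.

For $t\in\mathcal T:=[1-s,1-s+c_1s]$, let $\Gamma_t$ be the event that
$$
|B_t-z_s|\le c_1\sqrt s,\quad|Z_t-B_t|\le c_1\sqrt s,\quad|\pi_t-F_z(t,Z_t)|\le F_z(t,Z_t)/2 .
$$
The first condition has $Q$-probability at least $c\sqrt s$. If it holds and the second fails, then $D_t\ge c\sqrt s$, as we see by taking $x=\pm c_1\sqrt s$. If only the third fails, then $I_t\ge c/\sqrt s$. So \eqref{budget} yields, for $N$ large,
\begin{equation}\label{often}
\int_{\mathcal T}Q(\Gamma_t)\,dt\ge cs^{3/2}-C\fd\sqrt s\ge cs^{3/2}/2 .
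\end{equation}

\emph{Step 3: a short interval.} Let $\eps=\eps(s)$, which is small when $N$ is large, and let $h:=\eps^2s$. Let $\Gamma_t'$ be the event that $|B_u-B_t|\le3\sqrt h$ on $[t,t+h]$, that $B_u-B_t\le\sqrt h$ on the first third of this interval, and that $B_u-B_t\ge2\sqrt h$ on the last third. Under $Q$ it is independent of $\cF_t$ and has a fixed positive probability. We claim that, for a small constant $\eta>0$,
\begin{equation}\label{block}
\Pi(t,t+h)\ge\eta\eps^4\sqrt s\quad\mbox{on }\Gamma_t\cap\Gamma_t' .
\end{equation}

Consider a path on which this fails. On $[t,t+h]$ both $S$ and $H(S)$ are bounded above and away from zero. As $\lambda=\eps^{\alpha+2}s^{(3\alpha-1)/2}$, H\"older's inequality gives $\int_t^{t+h}|\phi_u|du\le C\eta^{1/\alpha}\eps/\sqrt s$. Hence, for $u\in[t,t+h]$,
$$
\pi_u=\pi_t+O\big((\sqrt s+\eta^{1/\alpha})\eps/\sqrt s\big),\qquad Y_u=Y_t+\pi_t(B_u-B_t)+O(\eps^2).
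$$
In particular $Y_u-F(u,Z_t)=O(\eps)$. So $Z_u-Z_t=O(\eps\sqrt s)$, and $(u,Z_u)$ stays in the box. Taylor's formula, first for $F$ and then for $F_z$, gives
\begin{align*}
Z_u-Z_t&=\frac{\pi_t}{F_z(t,Z_t)}(B_u-B_t)+O(\eps^2\sqrt s),\\
\pi_u-F_z(u,Z_u)&=g_0+g_1(B_u-B_t)+O\big((\eps+\sqrt s+\eta^{1/\alpha})\eps/\sqrt s\big).
\end{align*}
Here $g_0,g_1$ do not depend on $u$, and $g_1\ge c/s$ by \eqref{box}. Throughout the first third or throughout the last third,
$$
|g_0+g_1(B_u-B_t)|\ge g_1\sqrt h/2\ge c\eps/\sqrt s .
$$
If $1/N$, $s_0$ and $\eta$ are small, the error term is at most half of this. Then $\int_t^{t+h}I_u\,du\ge c\eps^4\sqrt s$ with $c$ independent of $\eta$. For $\eta<c$ this is a contradiction, which proves \eqref{block}.

\emph{Step 4: summation.} Integrating \eqref{block} over $\mathcal T$ and using \eqref{often},
$$
E_Q\Pi(1-s,1-s/2)\ge\frac1h\int_{\mathcal T}E_Q\Pi(t,t+h)\,dt\ge c\,s\,\eps(s)^2 .
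$$
The sum of $s\eps(s)^2$ over dyadic $s\in[Nr,s_0]$ is at least $cr$. To see this, use the largest $s$ if $\alpha<3/2$, the smallest if $\alpha>3/2$, and all of them if $\alpha=3/2$. Now \eqref{budget} completes the proof.
\end{proof}

The second estimate separates the shortfall into two parts. The main part $\Delta$ never takes the payoff below its lower endpoint. The remainder $\cE$ can be made smaller than any given power of $\lambda$.

\begin{proposition}\label{upper}
Under Assumption \ref{bs}, for all $p,A\ge1$ there are $C,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $y_0\in\mathbb R$, and let $f$ be the distribution function of a probability on $[y_0-A,y_0+A]$. Then there are a strategy $\phi$ and a process $\rho$, both adapted to the filtration of $S$, and random variables $\Delta,\cE\ge0$ such that, with $Z_1:=\int_0^1\rho\,dB$,
\begin{gather}
\int_0^1\rho_t^2\,dt=1,\qquad\int_0^1(\rho_t-1)^2dt\le Cr,\label{pa}\\
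E_Qf+X_\lambda(\phi)\ge f(Z_1)-\Delta-\cE,\qquad\Delta\le f(Z_1),\label{pb}\\
E_Q[\Delta e^{p|Z_1|}]\le Cr\,e^{-y_0^2/2+C|y_0|},\qquad\|\cE\|_{L^p(Q)}\le C\lambda^pe^{C|y_0|}.\label{pc}
\end{gather}
\end{proposition}

\begin{proof}
We choose $\rho$ so that the exact hedge of $f(Z_1)$ is absolutely continuous. Its costs are paid by gradually scaling down the whole portfolio. Three large constants $N_1,N_2,N_3$ will be chosen in this order, and $C$ may depend on them. We write $s=1-t$ and $\eps=\eps(s)$.

\emph{Step 1: the construction.} For a state $(Z,v)\in\mathbb R\times(0,1]$ put $\zeta:=(y-Z)/\sqrt v$ and
$$
F:=\int\Phi(-\zeta)\,df(y),\quad G:=\int\Phi'(\zeta)\,df(y),\quad\eta:=\frac1G\int\zeta\Phi'(\zeta)\,df(y).
$$
Thus $F$ is the mean of $f$ under $N(Z,v)$, and $G=\sqrt v\,\partial_ZF\le1$. Set
$$
j(t):=\min\{t/r,1\}\frac{e^{N_1\eps}}{\sqrt s},\qquad\beta:=j(t)e^{\eps\xi},\qquad\varpi:=\frac{1+\eta^2}{s\eps^2}.
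$$
Starting from $(Z,v,\xi)=(0,1,0)$, solve
$$
dZ=\beta\sqrt v\,dB,\qquad dv=-\beta^2v\,dt,\qquad d\xi=\frac{\sigma-\beta\eta}{\eps}\,dB-\frac{N_3\varpi\,\xi}{1-\xi^2}\,dt .
$$
The coefficients are locally Lipschitz in the state for $t<1$, $v>0$, $|\xi|<1$. While $|\xi|<1$ we have $s\beta^2\le e^{2N_1+2}$. So $v$ is at least a fixed power of $s$, and $\langle Z\rangle=1-v\le1$.

Let $\Psi:=(1-\xi^2)^{-N_2}$ with $N_2\ge2\alpha$. The squared diffusion coefficient of $\xi$ is at most $C\varpi$. Hence the drift of $\Psi$ is at most $\varpi(1-\xi^2)^{-N_2-2}(C-2N_2N_3\xi^2)$, with $C$ independent of $N_3$. For $N_3$ large,
\begin{equation}\label{lyap}
\mbox{drift of }\Psi\le\varpi(C-\Psi).
\end{equation}
We take $N_3$ so large that \eqref{lyap} remains true when $B$ is given the drift $\beta\eta$, which changes the drift of $\xi$ by at most $C\varpi$. Since $|\eta|\le(|y_0|+A+|Z|)/\sqrt v$, it follows that $\xi$ stays in $(-1,1)$. So there is a strong solution on $[0,1)$.

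\emph{Step 2: the clock.} Put $\rho:=\beta\sqrt v$. For $t\ge r$ we have $1\le s\beta^2\le1+C\eps$. For $s\le\tau$ we have $s\beta^2\ge N':=e^{2N_1-2}$, and we require $N'\ge3\alpha$. From $\log v_t=-\int_0^t\beta^2du$ we get
$$
v_t\le\bar v(s):=Cs\min\{1,s/\tau\}^{N'-1},
$$
and also $|\log(v_t/s)|\le C(r+\eps)$ for $s\ge\tau$. Thus $v_1=0$, $\rho$ is bounded, and $|\rho-1|\le C(r+\eps)$ for $t\ge r$. With \eqref{reps} this proves \eqref{pa}.

The remaining variation $\int_t^1\rho^2du=v_t$ is known at time $t$. Hence under $Q$ the conditional law of $Z_1$ given $\cF_t$ is $N(Z_t,v_t)$. The same holds at stopping times.

\emph{Step 3: the hedge.} It\^o's formula gives
$$
dF=\beta G\,dB,\qquad d\log G=\beta\eta\,dB-\tfrac12\beta^2(1+\eta^2)\,dt .
$$
So $dF=\bar q\,dS$ for $\bar q:=\beta G/(\sigma S)$, and $\bar q_0=0$. In the differential of $\eps\xi+\log G-\log S$ the $dB$ terms cancel. Therefore $\bar q$ is absolutely continuous. As $|\eps'|\le C\eps/s$, its derivative $\bar\phi$ satisfies
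\begin{equation}\label{speed}
|\bar\phi|\le C\psi(t)\frac GS\,\frac{1+\eta^2}{1-\xi^2},\qquad\psi(t):=\frac1{s^{3/2}\eps}+\frac{1_{\{t<r\}}}r .
\end{equation}
Let $k_t:=\lambda H(S_t)|\bar\phi_t|^\alpha$ be the corresponding cost rate.

\emph{Step 4: the mean cost.} Fix $t'<1$ and define a probability on $\Omega\times\mathbb R$ by
$$
\tilde Q(d\omega,dy):=\frac{\Phi'(\zeta_{t'})}{\sqrt{v_{t'}}\,G_0}\,df(y)\,Q(d\omega).
$$
For each $y$, the process $\Phi'(\zeta_t)/\sqrt{v_t}$ is a bounded martingale on $[0,t']$ with stochastic logarithm $\int\beta\zeta\,dB$. Given $y$, Girsanov's theorem shows that $d\zeta=-\beta\,d\tilde B-\frac12\beta^2\zeta\,dt$ for a $\tilde Q$-Brownian motion $\tilde B$. For fixed $x>0$, the drift of $\cosh(x\zeta)$ is thus at most
$$
\beta^2(C-\cosh(x\zeta))\le e^{-2}j^2(e^4C-\cosh(x\zeta)).
$$
Lemma \ref{comp} gives $E_{\tilde Q}e^{x|\zeta_t|}\le Ce^{C|y_0|}$, uniformly in $t\le t'<1$. A bound of the same form follows for $\eta_t=E_{\tilde Q}[\zeta_t|\cF_t]$ and for $Z_t=y-\sqrt{v_t}\zeta_t$.

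On $\cF_t$ the density of $\tilde Q$ is $G_t/(\sqrt{v_t}G_0)$. In the filtration $(\cF_t)$, $B$ has $\tilde Q$-drift $\beta\eta$, and $|\beta\eta|\le C|\eta|/\sqrt s$. By Jensen's inequality the exponential bound holds for $B_t$ too. Finally, $\varpi(C-\Psi)\le(C(1+\eta^2)-\Psi)/(s\eps^2)$, so \eqref{lyap} and Lemma \ref{comp} give $E_{\tilde Q}\Psi_t\le Ce^{C|y_0|}$.

Now use \eqref{speed}, $G^\alpha\le G$ and H\"older's inequality under $\tilde Q$:
$$
E_Q[k_te^{p|Z_t|}]\le C\lambda\psi^\alpha\sqrt{\bar v}\,G_0e^{C|y_0|}.
$$
By \eqref{reps} and $N'\ge3\alpha$ we have $\lambda\psi^\alpha\sqrt{\bar v}\le C(\eps^2+1_{\{t<r\}})$. Hence
\begin{equation}\label{cost}
E_Q\int_0^1k_te^{p|Z_t|}dt\le Cr\,e^{-y_0^2/2+C|y_0|}.
\end{equation}

\emph{Step 5: paying the cost.} Jensen's inequality gives $G\le e^{-\eta^2/2}$. It also gives $G^{(\alpha+1)/2}\le\int\Phi'(\zeta)^{(\alpha+1)/2}df\le CF$. So $G^\alpha(1+\eta^2)^{\alpha-1}\le CF$.

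Let $s_*:=\tau^{1+1/(3\alpha)}$ and $T:=1-s_*$. The quantity $\lambda s^{1-3\alpha/2}\eps^{1-\alpha}$ equals $\eps^3\sqrt s\le\max\{\sqrt\tau,\lambda^{3/(\alpha+2)}\}$ for $s\ge\tau$. It is at most $\tau^{1/(3\alpha)}$ for $s_*\le s\le\tau$. Also $\lambda r^{1-\alpha}\le r$. By \eqref{speed} there are thus $c_0,C_0>0$ such that, on $[0,T]$,
\begin{equation}\label{ratio}
2^\alpha\lambda H(S)|\bar\phi|^{\alpha-1}\bar q/F\le C\lambda^{2c_0}U,\qquad U:=e^{C_0|B|}(1-\xi^2)^{1-\alpha}.
\end{equation}
Let $\vartheta:=\inf\{t:U_t\ge\lambda^{-c_0}\}\wedge T$. On $[0,\vartheta]$ hold
$$
q:=M\bar q,\qquad M_t:=\exp\Big(-2^\alpha\int_0^t\frac{k_u}{F_u}\,du\Big).
$$
Then liquidate at constant speed during $[\vartheta,\vartheta+s_*]$.

Before $\vartheta$ the left side of \eqref{ratio} is at most $1$, so $|\phi|\le2M|\bar\phi|$. Hence $dK\le2^\alpha Mk\,dt=-F\,dM$. As $dJ=M\,dF$, we obtain $F_0+J_\vartheta-K_\vartheta\ge M_\vartheta F_\vartheta$, where $F_0=E_Qf$. The liquidation loses at most
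$$
\cE_0:=C\lambda^{-C_1}G_\vartheta e^{C\sup_t|B_t|},
$$
where $C_1$ depends only on $\alpha$. So \eqref{pb} holds with
$$
\Delta:=(1-M_\vartheta)f(Z_1),\qquad\cE:=|F_\vartheta-f(Z_1)|+\cE_0 .
$$

\emph{Step 6: the errors.} A standard normal $\mathcal N$ conditioned to exceed $\zeta$ lies stochastically between $\mathcal N$ and $\zeta^++|\mathcal N|$. Writing $f(Z_1)=\int1_{\{Z_1\ge y\}}df(y)$, we get
$$
E_Q[f(Z_1)e^{p|Z_1|}|\cF_t]\le CF_te^{p|Z_t|+p|y_0|}.
$$
Since $1-M_\vartheta\le2^\alpha\int_0^1(k/F)\,dt$, the first part of \eqref{pc} follows from \eqref{cost}.

Next, $E_Q[|F_\vartheta-f(Z_1)|\,|\cF_\vartheta]\le2\int\Phi(\zeta_\vartheta)\Phi(-\zeta_\vartheta)df\le CG_\vartheta$. As $f$, $F$ and $G$ take values in $[0,1]$,
$$
E_Q\cE^p\le C\lambda^{-pC_1}(E_QG_\vartheta)^{1/2},\qquad E_QG_\vartheta\le\sqrt{\bar v(s_*)}+Q(\vartheta<T).
$$
Here $\bar v(s_*)\le C\tau^{N'/(3\alpha)}$, which is smaller than any prescribed power of $\lambda$ if $N_1$ is large. By Step 1, $E_Q\int_0^T\varpi\,dt\le C(1+y_0^2)\lambda^{-C_2}$, where $C_2$ depends only on $\alpha$ and $N_1$. On $\{\vartheta<T\}$, one of the two factors of $U$ reaches $\lambda^{-c_0/2}$. For the first factor this event is negligible. For the second, \eqref{lyap} and optional stopping bound its probability by
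$$
C(1+y_0^2)\lambda^{N_2c_0/(2\alpha-2)-C_2}.
$$
Taking $N_2$ large proves the second part of \eqref{pc}.
\end{proof}

\section{Convergence of the value}\label{well}

\begin{assumption}\label{wp}
The benchmark $W$ is a positive constant. We have $a<\gamma$, $\delta<b$ and $a\le b$. If $a=b$, then $\kappa$ exceeds the finite constant $\kappa_0$ of \eqref{kappa}. The functions $w_\pm$ are H\"older continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $\inf w_\pm'>0$. Near $0$, $w_+$ is concave, $w_+'(p)\asymp p^{\gamma-1}$ and $|w_+''(p)|\le Cp^{\gamma-2}$.
\end{assumption}

The regularity conditions hold for power distortions, and for those of \cite{tk} with exponents in $[1/2,1]$. The frictionless value is
$$
\cV_0:=\sup\{V(Y):\ Y\in L^1(Q),\ E_QY\le-W,\ V_-(Y^-)<\infty\}.
$$
Recall $\nu$ and $r$ from \eqref{rate}, and put
$$
\mu:=\frac{\gamma-a}{(1-\gamma)(\alpha-1)}\in(0,\infty].
$$

\begin{theorem}\label{main}
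Let Assumptions \ref{pref}, \ref{bs} and \ref{wp} hold. Then $\cV_0$ is finite and, as $\lambda\to0$,
$$
\cV_0-\cV_\lambda\asymp r(\lambda)\quad\mbox{if }\mu>\nu,\qquad\quad\cV_0-\cV_\lambda=\lambda^{\mu+o(1)}\quad\mbox{if }\mu\le\nu .
$$
These rates are achieved by strategies adapted to the filtration of $S$.
\end{theorem}

\begin{proof}
Nearly optimal payoffs inherit the jump and the tail of the frictionless optimizer, and this gives two lower bounds on the loss. For the upper bound we cut the optimizer into layers and apply Proposition \ref{upper} to each.

We use Lemma \ref{fl} and its notation. Let $\chi:=(1-\gamma)/(1-a)\in[0,1)$, so that $\mu=(1-\chi)/(\chi(\alpha-1))$. For large $z$, the function $m$ of \eqref{m} increases to infinity and satisfies
\begin{equation}\label{tail}
m(z)^{1/(1-a)}=e^{\chi z^2/2+O(z)},\qquad0<m'(z)/m(z)\le Cz .
\end{equation}

\emph{Step 1: lower bounds.} Let $\phi$ be a strategy with $V(X-W)\ge\cV_0-\fd$, where $0<\fd\le\fd_0$. Let $f$ be the rearrangement of $X-W$. By \eqref{mb} and Lemma \ref{fl}(i), $X\in L^1(Q)$ and $E_Qf\le-W$. Lemma \ref{fl}(iii) provides $k$ and $g$ with
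\begin{equation}\label{stab}
E_Qf\ge-W-C\fd,\qquad E_Q[g1_{\{f\le g/2\}}]\le C\fd .
\end{equation}
Here $|k|+E_Q|f|\le C$, $f<0$ to the left of $k$, and $g\ge c$ to the right of $k$. So $f(k+C\fd)\ge c/2$ when $\fd$ is small. Proposition \ref{lower}, applied to $f+W$ and a multiple of $\fd$, gives $\fd\ge cr$.

Suppose $\gamma<1$ and fix $\eta>0$. Define $z$ by $g(z)=2L^{1+\eta}$, so that $\chi z^2/2\sim(1+\eta)\log L$. The event $\{X>L^{1+\eta}\}$ is negligible, uniformly in $\phi$, whereas $P(B_1>z+1)\ge\lambda^C$. Hence $f\le g/2$ on $[z,z+1]$. By \eqref{stab},
$$
\fd\ge ce^{-(1-\chi)z^2/2-Cz}=\lambda^{(1+\eta)\mu+o(1)}.
$$
This proves both lower bounds on $\cV_0-\cV_\lambda$.

\emph{Step 2: layers.} Let $f_*=-\ell1_{(-\infty,k)}+g$ be the optimizer of Lemma \ref{fl}(ii). Choose $z_0>\max\{k,1\}$ such that, on $[z_0,\infty)$, \eqref{tail} holds and $m=c_*g^{1-a}$ for a constant $c_*$. Put $z_n:=z_0+n$ and
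$$
\Lambda_n:=\big(2^{n+1}(1+\ell+g(z_{n+2}))\big)^{\alpha-1}=e^{(\alpha-1)\chi n^2/2+O(n+1)}.
$$
Let $\lambda_n:=\lambda\Lambda_n$, $r_n:=\Lambda_n^\nu r(\lambda)$ and $d_n:=r_n^{1/3}$. Fix $t>0$ with $(\alpha-1)\chi t<1$, and set $n_*:=\lfloor\sqrt{2t\log(1/\lambda)}\rfloor$. For $n\le n_*$, both $\lambda_n$ and $r_n$ are at most $\lambda^c$, and $r(\lambda_n)\le r_n$. We write $\omega_n:=e^{-(1-\chi)n^2/2+Cn}$, with $C$ sufficiently large.

For $1\le n\le n_*$, replace $f_*$ on $[z_n-d_n,z_n+d_n)$ by its $Q$-average $h_n$ over that interval. To the right of the last interval replace it by $h_{n_*}$. The resulting function $\tilde f$ is nondecreasing, and $E_Q\tilde f\le-W$. On the $n$th interval, \eqref{tail} gives
$$
m(g^a-h_n^a)=c_*a(g-h_n)+O(gn^2d_n^2).
$$
The first term has $Q$-integral zero. By \eqref{m},
\begin{equation}\label{flat}
\cV_0-V(\tilde f)\le C\sum_{n\le n_*}\omega_nr_n+C\omega_{n_*}.
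\end{equation}

With $h_0:=-\ell$ and $c_n:=h_{n+1}-h_n$, write $\tilde f=h_0+\sum_{n<n_*}c_nf_n$, where $f_n:=\min\{(\tilde f-h_n)^+/c_n,1\}$. Apply Proposition \ref{upper} to $f_n$, with $y_0=z_n$, impact $\lambda_n$ and a large $p$. Denote the resulting objects by $\phi^n,\rho^n,Z^n,\Delta_n,\cE_n$, where $Z^n$ stands for $Z_1$.

Let $\phi:=\sum c_n\phi^n$. Convexity, with weights $2^{-n-1}$, gives $\lambda|\phi|^\alpha\le\sum c_n\lambda_n|\phi^n|^\alpha$. By \eqref{pb},
$$
X_\lambda(\phi)-W\ge Y-\Delta-\cE,\qquad Y-\Delta\ge-\ell,
$$
where $Y:=h_0+\sum c_nf_n(Z^n)$, $\Delta:=\sum c_n\Delta_n$ and $\cE:=\sum c_n\cE_n$.

\emph{Step 3: the law of $Y-\Delta$.} Let $\Gamma:=\{|Z^n-B_1|<d_n\mbox{ for all }n<n_*\}$. By \eqref{pa}, $Q(\Gamma^c)\le\sum2\exp(-cr_n^{-1/3})$, so $\Gamma^c$ is negligible. On $\Gamma$ the layers fill in order: if $n\ge1$ and $f_n(Z^n)>0$, then $B_1>z_n$ and $f_i(Z^i)=1$ for all $i<n$.

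Under $P$, the variable $Z^n-\theta\int_0^1\rho^n_u\,du$ is standard normal. Moreover $\int_0^1\rho^n_u\,du=1-\frac12\int_0^1(\rho^n_u-1)^2du$. Thus $P(Z^n>z)\ge P(B_1>z+Cr_n)$ for all $z$. Put $\bar p(y):=P(\tilde f(B_1)>y)$. For $y\in[h_n,h_{n+1})$ we conclude that
\begin{equation}\label{tails}
\bar p(y)-P(Y-\Delta>y)\le Cr_ne^{-n^2/2+Cn}+P(\Gamma^c)+P(\Gamma,\ Y-\Delta\le y<Y).
\end{equation}

Let $u(y):=u_+(y^+)-u_-(y^-)$, and consider the measure $\mathfrak m(dy):=\bar p(y)^{\gamma-1}du(y)$ on $(-\ell,h_{n_*})$. We have $\bar p(y)\le P(B_1>k)<1$, with equality for $y<0$. For $0\le p'\le\bar p\le P(B_1>k)$,
$$
w_+(\bar p)-w_+(p')\le C\bar p^{\,\gamma-1}(\bar p-p').
$$
Also, $w_-$ is differentiable at $P(B_1\le k)$. So $V(\tilde f)-V(Y-\Delta)$ is at most $C$ times the $\mathfrak m$-integral of the right side of \eqref{tails}.

For $n\ge1$, the density of $\mathfrak m$ on $[h_n,h_{n+1})$ is $e^{O(n)}$, because $(1-a)\chi=1-\gamma$. On $(-\ell,h_1)$ its mass is bounded, and above $g(k)/2$ so is its density. The first two terms of \eqref{tails} therefore contribute at most $C\sum\omega_nr_n+C\lambda$.

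On $\Gamma$, either $Y=-\ell$ and $\Delta=0$, or $Y\ge g(k)$. The index of the highest nonzero layer is at most $|B_1|$. Hence $\mathfrak m([Y-\Delta,Y))\le Ce^{C|B_1|}\Delta$ on $\Gamma$, with $C$ independent of $p$. Since $|B_1|\le|Z^n|+1$ there, \eqref{pc} bounds the contribution of the third term, for $p$ large, by
$$
C\sum c_nE_Q[\Delta_ne^{p|Z^n|}]\le C\sum\omega_nr_n .
$$

\emph{Step 4: removing $\cE$.} By subadditivity, $u(Y-\Delta-\cE)\ge u(Y-\Delta)-\cE'$, where $\cE':=\cE^a+\kappa\cE^b$. Lowering $u(Y-\Delta)$ by the constant $\lambda$ lowers $V$ by at most $2\lambda$. If $\iota$ is a H\"older exponent of $w_\pm$, it follows that
$$
V(Y-\Delta)-V(Y-\Delta-\cE)\le2\lambda+C(1+h_{n_*})P(\cE'>\lambda)^\iota+C\int_\lambda^\infty P(\cE'>y)^\iota dy .
$$
We have $h_{n_*}\le\lambda^{-C'}$ and $\|\cE\|_{L^p(Q)}\le C\lambda^{cp-C'}$, with $c,C'$ independent of $p$. So the right side is $O(\lambda)$ for $p$ large. In particular $V_-([X_\lambda(\phi)-W]^-)<\infty$. Together with \eqref{flat} and Step 3,
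$$
\cV_0-\cV_\lambda\le C\sum_{n\le n_*}\omega_nr_n+\lambda^{(1-\chi)t+o(1)}+C\lambda .
$$

If $\mu>\nu$, then $\sum_{n\ge0}\omega_n\Lambda_n^\nu<\infty$, and $t$ can be chosen with $(1-\chi)t>\nu$. The bound is then $O(r)$.

If $\mu\le\nu$, then $r_n\le\lambda_n^\mu\log(1/\lambda)$ and $\omega_n\Lambda_n^\mu=e^{O(n+1)}$, so the sum is at most $\lambda^{\mu-o(1)}$. As $(1-\chi)t$ can be taken arbitrarily close to $\mu$, the proof is complete.
\end{proof}

\begin{remark}
Take linear price impact, $\alpha=2$. The loss has order $\lambda^{2/5}$ when $(\gamma-a)/(1-\gamma)>2/5$, and it is never as small as the order $\lambda^{1/2}$ of \cite{mms}. For $a=0.5$ and $\gamma=0.61$ the exponent is $11/39$. As $a$ increases to $\gamma$ the exponent tends to zero, and for $a>\gamma$ Theorem \ref{growth} takes over. Randomization improves none of the exponents in the two theorems, since the strategies we constructed use only the price path.
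\end{remark}

\section{Auxiliary results}\label{aux}

We work under the hypotheses of Theorem \ref{main}. For nondecreasing $g\ge0$, Fubini's theorem gives
\begin{equation}\label{m}
V_+(g)=E_Q[mg^a],\qquad m(z):=w_+'(P(B_1>z))\,e^{\theta z-\theta^2/2}.
\end{equation}
For $k\in\mathbb R$, take the primitive of $m$ on $[k,\infty)$ in the variable $\Phi(z)$. Let $m_k$ be the right derivative of its greatest convex minorant, and set $m_k=0$ on $(-\infty,k)$. The usual properties of convex minorants give the following.
\begin{itemize}
\item $m_k$ is nondecreasing, and $m_k\ge\inf_{[k,\infty)}m>0$ on $[k,\infty)$.
\item $m_k=m$ for large $z$, locally uniformly in $k$, since $m$ eventually increases to infinity.
\item $E_Q[mh]\le E_Q[m_kh]$ for nondecreasing $h$ vanishing on $(-\infty,k)$, with equality if $h$ is a function of $m_k$.
\end{itemize}
By \eqref{tail} we may define
$$
\mathsf A(k):=\big(E_Qm_k^{1/(1-a)}\big)^{1-a},\qquad g_k:=(m_k/\mathsf A(k))^{1/(1-a)},
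$$
so that $E_Qg_k=1$. Finally let
\begin{equation}\label{kappa}
\mathsf c(k):=\frac{w_-(P(B_1<k))}{\Phi(k)^b},\qquad\kappa_0:=\sup_k\frac{\mathsf A(k)}{\mathsf c(k)} .
\end{equation}
The form of the optimizer below is known from \cite{jz,xu}. We give a proof because we also need the stability statement (iii).

\begin{lemma}\label{fl}
The constant $\kappa_0$ is finite, and the following hold.
\begin{enumerate}
\item[(i)] If $E_QY^+<\infty$ and $V_-(Y^-)<\infty$, then $Y$ and its rearrangement $f$ are $Q$-integrable, and $E_Qf\le E_QY$.
\item[(ii)] $\cV_0$ is finite. It is attained at $f_*(B_1)$, where $f_*=-\ell1_{(-\infty,k)}+xg_k$ for some $k\in\mathbb R$ and $\ell,x>0$.
\item[(iii)] There are $\fd_0,C>0$ and a compact $\mathcal K\subset\mathbb R\times(0,\infty)$ with the following property. Let $f$ be nondecreasing and integrable, with $E_Qf\le-W$ and $V(f)\ge\cV_0-\fd$, where $\fd\le\fd_0$. Put $k:=\sup\{z:f(z)<0\}$ and $x:=E_Qf^+$. Then $(k,x)\in\mathcal K$, and \eqref{stab} holds with $g:=xg_k$.
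\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be nondecreasing, with $k,x,g$ as in (iii). Let $\psi(y):=1-a+ay-y^a\ge0$. If $k$ is finite and $0<x<\infty$, then $V_+(f^+)\le E_Q[m_k(f^+)^a]$ can be rewritten as
\begin{equation}\label{g}
V_+(f^+)\le\mathsf A(k)x^a-\mathsf A(k)x^{a-1}E_Q[g\,\psi(f^+/g)1_{[k,\infty)}].
\end{equation}
Equality holds for $f^+=g$. So $\mathsf A(k)$ is the maximum of $V_+$ over nondecreasing functions of $Q$-mean $1$ that vanish on $(-\infty,k)$. For $k<k'\le\infty$, with $\mathsf A(\infty):=0$, H\"older's inequality gives
$$
0\le\mathsf A(k)-\mathsf A(k')\le\big(E_Q[m^{1/(1-a)}1_{(k,k')}]\big)^{1-a}.
$$
Thus $\mathsf A$ is continuous on $(-\infty,\infty]$. The functions in question are at most $2$ on $(-\infty,0]$, so $\mathsf A\le\mathsf A(0)+2^a$.

The function $\mathsf c$ is continuous and positive. It tends to $\infty$ at $-\infty$, since $\delta<b$. It tends to $1$ from below at $+\infty$, since $\inf w_-'>0$ and $Q(B_1>k)/P(B_1>k)\to0$. So $\mathsf c$ has a positive minimum, and $\kappa_0<\infty$.

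Let $\underline{\mathsf c}(k):=\min_{z\le k}\mathsf c(z)$ and $h(y):=Q(f(B_1)<-y)$. Since $yh(y)\le\int_0^yh$ and $b\le1$,
\begin{equation}\label{l}
V_-(f^-)\ge\kappa\,\underline{\mathsf c}(k)\int_0^\infty h(y)^b\,by^{b-1}dy\ge\kappa\,\underline{\mathsf c}(k)(E_Qf^-)^b .
\end{equation}
If $f$ is the rearrangement of $Y$, the Neyman--Pearson lemma gives $Q(f(B_1)>y)\le Q(Y>y)$ for all $y$. Together with \eqref{l}, this proves (i).

Now let $E_Qf=-W-e$ with $e\ge0$. By \eqref{g} and \eqref{l},
\begin{align*}
V(f)&\le\mathsf A(k)x^a-\kappa\,\underline{\mathsf c}(k)(x+W+e)^b\\
&\le\mathsf A(k)x^a-\kappa\,\underline{\mathsf c}(k)(x+W)^b=:\Theta(k,x).
\end{align*}
The function $\Theta$ is continuous on $(-\infty,\infty]\times[0,\infty)$. It tends to $-\infty$ as $k\to-\infty$ or $x\to\infty$, uniformly in the other variable. Here we use $W>0$ and either $a<b$ or $\kappa>\kappa_0$. Where $x=0$ or $k=\infty$ we have $\Theta\le-\kappa W^b\min\mathsf c$. Since $a<1$, this value is exceeded when $k$ minimizes $\mathsf c$ and $x>0$ is small. So $\Theta$ has a maximum, and $\mathcal K:=\{\Theta\ge\max\Theta-\fd_0\}$ is a compact subset of $\mathbb R\times(0,\infty)$ for small $\fd_0$.

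As $\mathsf A$ is nonincreasing, some maximizer has $\mathsf c(k)=\underline{\mathsf c}(k)$. With $\ell:=(x+W)/\Phi(k)$, the payoff $f_*$ has $Q$-mean $-W$ and value $\max\Theta$. In view of (i), this proves (ii).

In (iii) we now have $(k,x)\in\mathcal K$, and each of the inequalities above loses at most $\fd$. This gives $e\le C\fd$. Since $\psi\ge\psi(1/2)>0$ on $[0,1/2]$, \eqref{g} gives the second part of \eqref{stab}.
\end{proof}

\begin{lemma}\label{comp}
Let $U\ge0$ be an It\^o process whose drift is at most $k(t)(V_t-U_t)$, where $V\ge0$ and $k\ge0$ is deterministic and bounded. Then $EU_t\le\max\{EU_0,\sup_{u\le t}EV_u\}$.
\end{lemma}

\begin{proof}
Let $I(t):=\exp(\int_0^tk)$. The drift of $IU$ is at most $I'V$. Localization and Fatou's lemma give $I(t)EU_t\le EU_0+(I(t)-1)\sup_{u\le t}EV_u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bce} E. Bayraktar, T. Cay\'e and I. Ekren. Asymptotics for small nonlinear price impact: a PDE approach to the multidimensional case. arXiv:1811.06650.

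\bibitem{bick} A. Bick. Quadratic-variation-based dynamic strategies. \emph{Management Sci.}, 41:722--732, 1995.

\bibitem{chm} T. Cay\'e, M. Herdegen and J. Muhle-Karbe. Trading with small nonlinear price impact. \emph{Ann. Appl. Probab.}, 30:706--746, 2020.

\bibitem{cr} H. N. Chau and M. R\'asonyi. Skorohod's representation theorem and optimal strategies for markets with frictions. \emph{SIAM J. Control Optim.}, 55:3592--3608, 2017.

\bibitem{cr2} H. N. Chau and M. R\'asonyi. Behavioural investors in conic market models. arXiv:1903.08156.

\bibitem{dybvig} P. H. Dybvig. Distributional analysis of portfolio choice. \emph{J. Business}, 61:369--393, 1988.

\bibitem{gk} T. U. Gang and D. Kim. Portfolio choice under general utility with transaction costs and search frictions. arXiv:2610.00998.

\bibitem{gt} E. Gobet and E. Temam. Discrete time hedging errors for options with irregular payoffs. \emph{Finance Stoch.}, 5:357--367, 2001.

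\bibitem{gr} P. Guasoni and M. R\'asonyi. Hedging, arbitrage and optimality with superlinear frictions. \emph{Ann. Appl. Probab.}, 25:2066--2095, 2015.

\bibitem{gw} P. Guasoni and M. H. Weber. Nonlinear price impact and portfolio choice. \emph{Math. Finance}, 30:341--376, 2020.

\bibitem{jz} H. Jin and X. Y. Zhou. Behavioral portfolio selection in continuous time. \emph{Math. Finance}, 18:385--426, 2008.

\bibitem{mms} L. Moreau, J. Muhle-Karbe and H. M. Soner. Trading with small price impact. \emph{Math. Finance}, 27:350--400, 2017.

\bibitem{pr} D. Possama\"{\i} and G. Royer. General indifference pricing with small transaction costs. arXiv:1401.3261.

\bibitem{pst} D. Possama\"{\i}, H. M. Soner and N. Touzi. Large liquidity expansion of super-hedging costs. arXiv:1208.3785.

\bibitem{qy} S. Qian and C. Yang. Non-concave utility maximization with transaction costs. arXiv:2307.02178.

\bibitem{rr} M. R\'asonyi and A. M. Rodrigues. Optimal portfolio choice for a behavioural investor in continuous-time markets. \emph{Ann. Finance}, 9:291--318, 2013.

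\bibitem{tk} A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. \emph{J. Risk Uncertainty}, 5:297--323, 1992.

\bibitem{xu} Z. Q. Xu. A note on the quantile formulation. \emph{Math. Finance}, 26:589--601, 2016.

\end{thebibliography}
\end{document}
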